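# On the sharp trade-off between propensity score accuracy and IPW-based estimation of conditional average treatment effect

Claude

*Autonomous unpublished manuscript*

## Abstract

For several particular estimators of the propensity score, a more accurate fit is known to give a worse inverse probability weighting (IPW) estimator. We show that this conflict applies to every trimmed fit that does not use the outcomes, and we determine its size. For each prescribed mean squared error of the fit, up to a polynomially small upper limit, we find the smallest attainable error of the IPW estimator of the conditional average treatment effect. The upper and lower bounds match up to logarithmic factors. They depend on the smoothness of the model and on how many of the given covariates are arguments of the propensity score. A separate lower bound gives the inaccuracy needed for efficiency. For the average treatment effect the bounds match in order. If the propensity score has $r$ arguments and the outcome regressions have smoothness $\beta$, a rate-optimal fit can give a root-$n$ IPW estimator if and only if $\beta\ge r/2$.

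## 1. Introduction

Let $D\in\{0,1\}$ be a treatment, $Y(0),Y(1)$ the potential outcomes and $Y=Y(D)$ the observed outcome. Following Rosenbaum and Rubin (1983), assume
$$(Y(0),Y(1))\perp D\mid X$$
for a $k$-dimensional covariate vector $X$, and write $p(X)=P(D=1\mid X)$. For an $l$-dimensional subvector $Z$ of $X$, the conditional average treatment effect (CATE) is $\tau(z)=E[Y(1)-Y(0)\mid Z=z]$. The average treatment effect (ATE) is the case $l=0$.

Abrevaya, Hsu and Lieli (2015) estimate $\tau(z)$ by smoothing inverse probability weighted outcomes with a bandwidth $h$. Zhou and Zhu (2020) compare the versions of this estimator that use a true, parametric, semiparametric or nonparametric propensity score. They find that the ranking depends on the affiliation of $Z$ to the arguments of $p$. They also find that the gain from estimating $p$ disappears when their kernel estimate converges faster than $(nh^l)^{-1/2}$. They conclude that estimating $p$ well need not help in estimating $\tau$.

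Related advice is common for the ATE. Efficient IPW estimators use undersmoothed scores (Hirano, Imbens and Ridder, 2003; Ertefaie, Hejazi and van der Laan, 2023), or scores fitted for covariate balance (Chan, Yam and Zhang, 2016; Tan, 2020). These results concern particular constructions. They leave open whether a better method could predict treatment optimally and also weight efficiently, and, if not, how much accuracy must be given up.

We answer both questions for fits that use only covariates and treatments, as the design principle of Rubin (2008) requires. Let $p$ depend on $r$ covariates, $t$ of which belong to $Z$. Let $p$ and the outcome regressions have smoothness $\alpha$ and $\beta$. Write the mean squared error of the fit as $N/n$.

First, the smallest attainable error of the IPW estimator is $(nh^l)^{-1/2}+\Phi(N)$, up to a logarithmic factor. The function $\Phi$ is explicit and *decreasing*, so a more accurate fit forces a larger worst-case error.

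Second, efficiency requires the mean squared error of the fit to be of larger order than $(nh^l)^{-1}$. This holds at every distribution in the model.

Third, affiliation affects the exponent in $\Phi$. In Zhou and Zhu (2020) it lowers the asymptotic variance. Here it can make a rate-optimal fit incompatible with the usual rate for $\tau$.

Fourth, for the ATE with $\beta<r/2<\alpha+\beta$, root-$n$ estimation requires a mean squared error of order at least $n^{-1+r/\{2(\alpha+\beta)\}}$. This order is attainable, and it is polynomially larger than the minimax error for $p$.

The closest earlier work is on the plug-in property. Bickel and Ritov (2003) show that a rate-optimal density estimator cannot estimate the expectations of all bounded functions efficiently, although it can do so for smaller classes. McGrath and Mukherjee (2022) show that prediction-optimal tuning of wavelet estimators can be suboptimal for a doubly robust functional. Derumigny and Schmidt-Hieber (2023) prove bias–variance trade-offs that hold for all estimators. Optimal weighting is studied by Yu and Wang (2020) and Armstrong and Kolesár (2021). Minimax rates for the CATE given all covariates are studied by Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026). To our knowledge, the trade-off for arbitrary fitted scores has not been determined before, even for the ATE.

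Our lower bound uses the matched random-sign perturbations of Robins et al. (2009). Our construction draws on higher-order bias correction (Robins et al., 2008), separate folds for separate factors (Newey and Robins, 2018), and the arm-specific calibration cited above.

Section 2 gives the lower bounds, the estimation procedure and their consequences. Section 3 evaluates the formulas in examples, and Section 4 concludes. The conditions are listed in the Appendix, and the proofs follow it.

## 2. Estimation procedure and asymptotic properties

### 2.1. Preliminary of estimation

Write $X=(T,A,B,W)\in[0,1]^k$. The given covariates are $Z=(T,A)$, and
$$p(X)=q(S),\qquad S=(T,B).$$
Here $\dim Z=l$, $\dim S=r$ and $\dim T=t<r$. Put $U=(B,W)$ and $m_j(X)=E[Y(j)\mid X]$. The unrestricted model is the case $r=k$, $t=l$. Let $\mathcal P$ be the set of laws satisfying (C1) and (C2) in the Appendix. Condition (C3) is assumed throughout.

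A *fit* is a vector $(\hat p_1,\dots,\hat p_n)$ computed from $(X_i,D_i)_{i\le n}$, possibly with randomization, and trimmed to a fixed compact subinterval of $(0,1)$. It does not depend on $z$ or on the outcomes. It is otherwise arbitrary, and it may use different models in the two arms. Its error is
$$R_n=\frac1n\sum_{i=1}^n\{\hat p_i-p(X_i)\}^2 .$$
Put $N_*=n^{r/(2\alpha+r)}$, so that $N_*/n$ is the minimax squared error for $q$ (Stone, 1982).

Let $K_h(u)=h^{-l}K(u/h)$ and $\hat f(z)=n^{-1}\sum_iK_h(Z_i-z)$. The IPW estimator is
$$\hat\tau(z)=\frac1{n\hat f(z)}\sum_{i=1}^nK_h(Z_i-z)\left\{\frac{D_iY_i}{\hat p_i}-\frac{(1-D_i)Y_i}{1-\hat p_i}\right\}.\tag{1}$$
For $l=0$, put $K_h\equiv1$ and $h=1$. Let $\hat\tau^*(z)$ be the same kernel average of
$$\psi^*=\frac{D\{Y-m_1(X)\}}{p(X)}-\frac{(1-D)\{Y-m_0(X)\}}{1-p(X)}+m_1(X)-m_0(X).$$
This oracle has the smallest asymptotic variance in the ranking of Zhou and Zhu (2020). Put
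$$\varepsilon=(nh^l)^{-1/2},\qquad \tau_h(z)=\frac{E[K_h(Z-z)\tau(Z)]}{E[K_h(Z-z)]}.$$
Under the smoothness and bandwidth conditions of that paper, $\tau_h-\tau=o(\varepsilon)$. Using $\tau_h$ spares us those conditions.

Unless a law is specified, $O_p$ and $o_p$ are uniform in $P\in\mathcal P$ and in the choice of $z\in\mathcal Z=[1/4,3/4]^l$. We say that a fit

- is *rate-optimal* if $R_n=O_p(N_*/n)$;
- *attains the oracle rate* if $\hat\tau(z)-\tau_h(z)=O_p(\varepsilon)$;
- is *efficient* if $\hat\tau(z)-\hat\tau^*(z)=o_p(\varepsilon)$.

### 2.2. Lower bounds for all fitted propensity scores

If $t=0$, let $\Phi(N)=N^{-(\alpha+\beta)/r}$. If $t\ge1$, let
$$F_N(\eta)=\eta^\alpha(N\eta^t)^{-\beta/(r-t)},\qquad \eta_N=\min\{N^{-1/r},\max(h,N^{-1/t})\},$$
$$\Phi(N)=\max\{N^{-(\alpha+\beta)/r},\,F_N(\eta_N)\}.\tag{2}$$
The first term in (2) equals $F_N(N^{-1/r})$. The second exceeds it exactly when $t/\alpha>(r-t)/\beta$ and $N<h^{-r}$.

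**Theorem 1.** *Let $N_*\le N=o(n)$. For every fit with $R_n=O_p(N/n)$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P,\ z\in\mathcal Z}P\big\{|\hat\tau(z)-\tau(z)|\ge c\,[\varepsilon+\Phi(N)]\big\}>0 .$$
*The supremum may be restricted to laws with uniform covariates and $m_1=m_0$, for which $\tau=\tau_h=0$.*

**Remark 1.** The bound persists however smooth $\tau$ is assumed to be. To remove confounding spread over many more than $N$ cells, the weights must respond to the treatment frequencies in those cells. These frequencies are mostly noise, and responding to them makes $R_n$ much larger than $N/n$.

The second obstruction is present even when $p$ is known.

**Theorem 2.** *If a fit is efficient, then $nh^lR_n\to\infty$ in probability under every $P\in\mathcal P$.*

### 2.3. An estimation procedure that attains the bounds

Fix $N$ with $N_*\le N\le n^{1-\kappa}$, where $\kappa>0$. We describe the weights for treated units. For controls, replace $D$ by $1-D$ and $q$ by $1-q$. Let $f_S$ be the density of $S$, and put $G=qf_S$.

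**Step 1.** Split the sample into halves. The weights for each half are computed from the other, which is divided into folds $I_0,\dots,I_L$ of comparable size. Here $L$ is a large constant depending only on $(\alpha,\beta,r)$.

On $I_0$, estimate $f_S$ and $G$ by histograms with a small polynomial number of bins. Replace each estimate by a nearly closest member, in supremum norm, of a $C^\alpha$ ball of functions bounded away from zero that contains its target. Call the results $\tilde f$ and $\tilde G$, and put $\hat w^{(0)}=\tilde f/\tilde G$.

**Step 2.** Put $d_0=\lceil\beta r\rceil$ and $d=d_0+\lceil\alpha+\beta\rceil$. Let $P_a^T$ be the Lebesgue $L^2$ projection, in the variables $T$, onto piecewise polynomials of degree at most $d$ in each variable on dyadic cubes of side $2^{-a}$. Define $P_b^B$ likewise, and put $Q_b=P^B_b-P^B_{b-1}$ with $P^B_{-1}=0$. Set $J=\lfloor r^{-1}\log_2N\rfloor$ and
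$$\Pi=\sum_{b=0}^JQ_bP^T_{a(b)},\qquad a(b)=\max\left\{J,\left\lfloor\frac{\log_2(N/\log n)-b(r-t)}{t}\right\rfloor\right\}.$$
If $t=0$, take $\Pi=P_J^B$. Write $\Pi(s,s')$ for the kernel of $\Pi$.

**Step 3.** For $j=1,\dots,L$, compute
$$\hat w^{(j)}(s)=\hat w^{(j-1)}(s)-\frac{1}{\tilde G(s)\,|I_j|}\sum_{i\in I_j}\Pi(s,S_i)\{D_i\hat w^{(j-1)}(S_i)-1\}.$$
Give each unit $i$ in the other half the weight $\hat w_i=\hat w^{(L)}(S_i)$.

**Step 4** (used only if $Nh^l\to\infty$). Choose a power of two $M\to\infty$ with $M\le\log n$ and $M^k\le Nh^l$. Partition $[0,1]^k$ into dyadic boxes of side $h'\in(h/(2M),h/M]$ in $Z$ and side $1/M$ in $U$. Within each box, rescale the treated weights so that they sum to the number of units in the box.

Finally, put $\hat p_i=1/\hat w_i$ for treated units and $\hat p_i=1-1/\hat w_i$ for controls. Trim these values to $[c_0/2,1-c_0/2]$, with $c_0$ as in (C1).

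**Theorem 3.** *Let $N_*\le N\le n^{1-\kappa}$. There is a fixed power $\ell_n$ of $\log n$ for which the following statements hold.*

1. *The fit from Steps 1–3 satisfies $R_n=O_p(N/n)$ and*
$$\hat\tau(z)-\tau_h(z)=O_p\{\varepsilon+\ell_n\Phi(N)\}.$$
*If $t=0$, the factor $\ell_n$ can be omitted.*

2. *If $Nh^l\to\infty$, the fit from Steps 1–4 satisfies $R_n=O_p(N/n)$ and*
$$\hat\tau(z)-\hat\tau^*(z)=o_p(\varepsilon)+O_p\{\ell_n\Phi(N)\}.$$

### 2.4. Some further studies on estimation efficiency

We begin with the ATE.

**Corollary 1.** *Let $l=0$.*

1. *A rate-optimal fit attaining the root-$n$ rate exists if and only if $\beta\ge r/2$. If $\beta>r/2$, it can be chosen efficient.*

2. *If $\beta<r/2$, every rate-optimal fit has worst-case error of order at least $n^{-(\alpha+\beta)/(2\alpha+r)}$, and this order is attained.*

3. *If $\beta<r/2<\alpha+\beta$, put $\rho_n=n^{-1+r/\{2(\alpha+\beta)\}}$. The root-$n$ rate is attainable with $R_n=O_p(\rho_n)$, but not with $R_n=o_p(\rho_n)$.*

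For $l\ge1$, write the bandwidth as $h=n^{-1/(2\gamma+l)}$ with $\gamma>0$, so that $\varepsilon=h^\gamma$. Define
$$\nu_*=\frac{r(2\gamma+l)}{2\alpha+r},\qquad \nu_B=\max\left\{\frac{r\gamma}{\alpha+\beta},\ \Big(t+\frac{(r-t)(\gamma-\alpha)}{\beta}\Big)1\{\alpha\le\gamma\le\alpha+\beta\}\right\}.$$
Then $N_*=h^{-\nu_*}$.

**Corollary 2.** *With this bandwidth, the following statements hold.*

**Case 1.** *If $\nu_*>\max(\nu_B,l)$, some rate-optimal fit is efficient.*

**Case 2.** *If $\nu_B<\nu_*\le l$, some rate-optimal fit attains the oracle rate, but none is efficient.*

**Case 3.** *If $\nu_B>\nu_*$, no rate-optimal fit attains the oracle rate.*

*Moreover, suppose $\nu_B<2\gamma+l$, and consider fits with $R_n=O_p(h^{-\nu}/n)$ for $\nu\ge\nu_*$. The infimum of the exponents $\nu$ compatible with the oracle rate is $\max(\nu_*,\nu_B)$. The infimum of those compatible with efficiency is $\max(\nu_*,\nu_B,l)$.*

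**Remark 2.** If $t/\alpha\le(r-t)/\beta$, Case 1 is the window
$$\frac{\alpha}{2\alpha+r}<\frac{\gamma}{2\gamma+l}<\frac{\alpha+\beta}{2\alpha+r}.$$
When the first inequality fails, an optimal fit is too close to $p$ to remove chance imbalance. When the second is reversed, it is too regularized to remove confounding.

Our procedure fits the two arms separately. A common alternative is a *cross-fitted single score*. It uses a fixed number of folds of comparable size, and within each fold it evaluates one function of $X$, trained outside the fold, for treated and control units alike.

**Proposition 1.** *Let $l=0$, $\beta<r/2$ and $\alpha+\beta<r$. No cross-fitted single score makes (1) attain the root-$n$ rate, however it is tuned.*

## 3. Numerical illustration

Table 1 evaluates the preceding formulas. Its entries are the smallest possible orders of $R_n$, up to arbitrarily small changes in the exponent.

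**Table 1.** The accuracy of the fit under three requirements.

| $(l,r,t)$ | $(\alpha,\beta,\gamma)$ | No requirement | Oracle rate | Efficiency |
|---|---|---|---|---|
| $(0,10,0)$ | $(3,3,-)$ | $n^{-3/8}$ | $n^{-1/6}$ | $n^{-1/6}$ |
| $(1,1,0)$ | $(4,2,2)$ | $n^{-8/9}$ | $n^{-8/9}$ | $n^{-4/5}$ |
| $(3,6,0)$ | $(1/2,1,1)$ | $n^{-1/7}$ | $n^{-1/7}$ | $n^{-1/7}$ |
| $(3,6,3)$ | $(1/2,1,1)$ | $n^{-1/7}$ | $n^{-1/10}$ | $n^{-1/10}$ |

*Observation 1.* In the first row, every rate-optimal fit has worst-case ATE error of order at least $n^{-3/8}$. A less accurate fit is efficient, but no cross-fitted single score reaches even the root-$n$ rate.

*Observation 2.* In the second row, only the requirement of Theorem 2 is binding.

*Observation 3.* The last two rows differ only in affiliation. Making $Z$ part of the arguments of $p$ moves the problem from Case 1 to Case 3.

## 4. Conclusion

For IPW with an outcome-free fit, undersmoothing is necessary in an explicit range of models, whatever method produces the fit. We have determined the exponent of the required loss of accuracy and constructed weights that attain it.

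The lower bounds also apply when the arguments of $p$ are unknown indices $V^\top X$, since that model contains ours. The upper bounds assume that the arguments and the smoothness are known. Adaptation to these quantities remains open, as does removal of the logarithmic factor when $t\ge1$. The lower bounds do not restrict outcome-adaptive weights or augmented estimators.

## Appendix: Technical conditions

The $C^s$ norm bounds all derivatives up to order $\lceil s\rceil-1$, and the Hölder seminorm of order $s-\lceil s\rceil+1$ of the highest of them. Fix $\alpha,\beta>0$, $0<c_0<1/2$ and $\Lambda\ge2$.

**(C1)** The observations are independent and identically distributed, unconfoundedness holds, $|Y(j)|\le1$, and $p(X)=q(S)\in[c_0,1-c_0]$.

**(C2)** The vector $X$ has an unknown density $f\ge1/\Lambda$ on $[0,1]^k$. The norms $\|q\|_{C^\alpha}$, $\|m_0\|_{C^\beta}$, $\|m_1\|_{C^\beta}$ and $\|f\|_{C^{\max(\alpha,\beta)}}$ are at most $\Lambda$.

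**(C3)** If $l\ge1$, the kernel $K$ is infinitely differentiable, is supported in $[-1,1]^l$ and integrates to one. It may take negative values. Also $h\to0$ and $nh^l\to\infty$.

## Supplementary material: Proofs

Write $K_i=K_h(Z_i-z)$, and let $\mathbb P_n$ denote the sample average. Function norms and inner products are with respect to Lebesgue measure. By (C2) and (C3), $\hat f(z)=f_Z(z)+o_p(1)$, where $f_Z$ is the density of $Z$. For any fit, let $\hat w_i$ be $1/\hat p_i$ if $D_i=1$ and $1/(1-\hat p_i)$ otherwise. These weights are bounded and are at least one.

### S.1. Proof of Theorem 1

By passing to subsequences, we may assume that $\Phi(N)/\varepsilon$ is bounded or tends to infinity.

In the bounded case, take $X$ uniform, $q=1/2$, and $Y$ an independent random sign. Given the fit and $(X_i,D_i)_{i\le n}$, the quantity $\hat f\hat\tau$ is a Rademacher sum with variance at least $n^{-2}\sum_i K_i^2$. This is of order $\varepsilon^2$ with probability tending to one, so the Paley–Zygmund inequality proves the claim.

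From now on, assume $\Phi(N)/\varepsilon\to\infty$.

**The scales.** Let $\eta_0$ be whichever of $N^{-1/r}$ and $\eta_N$ gives the larger value of $F_N$, with $\eta_0=N^{-1/r}$ if $t=0$. Put $\zeta_0=(N\eta_0^t)^{-1/(r-t)}$. Then
$$\eta_0\le\zeta_0\le1,\qquad \eta_0\le N^{-1/r},\qquad \Phi(N)=\eta_0^\alpha\zeta_0^\beta .$$
Fix a large constant $\Gamma$. Constants implicit in $\lesssim$ below do not depend on $\Gamma$. Choose a power of two $\zeta\in(\zeta_0/(2\Gamma),\zeta_0/\Gamma]$, and distinguish two cases.

- (a) If $t\ge1$ and $\eta_0\ge h$, choose a power of two $\eta\in[8\eta_0,16\eta_0)$.
- (b) Otherwise $\eta_0=\zeta_0$, and we put $\eta=\zeta$. If $t\ge1$, then $\eta\le h/\Gamma$.

Partition $[0,1]^r$ into cells of side $\eta$ in $T$ and side $\zeta$ in $B$. Their volume is $v\lesssim1/(\Gamma N)$. Put $a_p=c\min(\eta,\zeta)^\alpha$ and $a_m=c\zeta^\beta$, with $c$ small. Since $N\ge N_*$,
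$$a_p^2\lesssim N^{-2\alpha/r}\le N/n,\qquad a_pa_m\ge c_\Gamma\Phi(N)\tag{3}$$
for some $c_\Gamma>0$.

**The prior.** Let $\varphi=\varphi^T(T)\varphi^B(B)$ be a nonzero smooth function supported in the open unit cube, with both factors in $[0,1]$ and $\varphi^T=1$ on $[1/4,3/4]^t$. Let $\varphi_j$ be its rescaled copy on cell $j$.

Draw independent fair signs $\lambda_j$. Independently for each $j$, let $\lambda_j'$ equal $\lambda_j$ with probability $3/4$ and $-\lambda_j$ otherwise.

Draw $z$ independently and uniformly from $\mathcal Z$. In case (a), restrict it so that its $T$-coordinates lie in the central part $[3/8,5/8]^t$ of their rescaled cell. The permitted set has measure bounded below, so
$$E_z|K_h(x-z)|\lesssim1\quad\text{for every }x.\tag{4}$$

Take $X$ uniform and $q=1/2+a_p\sum_j\lambda_j\varphi_j$. Take $Y(0)=Y(1)\in\{-1,1\}$ with conditional mean $m$, defined as follows.

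- In case (b), $m=a_m\sum_j\lambda_j'\varphi_j$.
- In case (a), sum only over the cells whose $T$-part contains that of $z$, and omit the factor $\varphi^T$. Thus $m$ depends on $B$ alone.

For small $c$ all these laws belong to $\mathcal P$. In both cases, $m=a_m\sum_j\lambda'_j\varphi_j$ on the support of $K_h(\cdot-z)$.

We have $\hat f\hat\tau=I+O_p(\varepsilon)$, where
$$I=\frac1n\sum_iK_i(2D_i-1)\hat w_i\,m(X_i).$$
Let $\mathcal D$ consist of $z$, $(X_i,D_i)_{i\le n}$ and any randomization used by the fit. Because the fit does not use outcomes, $I=\sum_jC_j\lambda_j'$ with $\mathcal D$-measurable coefficients $C_j$.

The likelihood of the treatments factorizes over cells. Hence, given $\mathcal D$, the $\lambda_j'$ are independent, and their means $E[\lambda_j\mid\mathcal D]/2$ lie in $[-1/2,1/2]$. Their variances are therefore at least $3/4$, which gives $E[I^4\mid\mathcal D]\lesssim E[I^2\mid\mathcal D]^2$. By the Paley–Zygmund inequality,
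$$P\{|I|\ge\tfrac12|E[I\mid\mathcal D]|\ \big|\ \mathcal D\}\ge c_1\tag{5}$$
for an absolute constant $c_1>0$.

Write $I=I'+I''$, where $I'$ has $2$ in place of $\hat w_i$ and $I''$ has $\hat w_i-2$.

**The confounding term.** Put $k_j=\int K_h(x_Z-z)\varphi_j(x_S)^2dx$. Then
$$E[I'\mid\lambda,\lambda',z]=4a_pa_m\sum_j\lambda_j\lambda_j'k_j,\qquad \operatorname{var}(I'\mid\lambda,\lambda',z)\lesssim a_m^2\varepsilon^2 .$$
We have $\sum_j|k_j|\lesssim1$ and $\max_j|k_j|\lesssim\zeta^{r-t}\le1/\Gamma$.

In case (a), $\sum_jk_j=\|\varphi^B\|_2^2$. In case (b), periodicity of $\sum_j\varphi_j^2$ and smoothness of $K$ give $\sum_jk_j=\|\varphi\|_2^2+O(1/\Gamma)$. So $\sum_jk_j\ge c_2>0$ for large $\Gamma$.

The products $\lambda_j\lambda_j'$ are independent with mean $1/2$, and $\varepsilon=o(a_pa_m)$ by (3). Consequently,
$$E\Big(I'-2a_pa_m\sum_jk_j\Big)^2\lesssim a_p^2a_m^2\{1/\Gamma+o(1)\}.$$
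By Jensen's inequality the same bound holds with $E[I'\mid\mathcal D]$ in place of $I'$. Thus, for large $\Gamma$ and $n$,
$$P\{E[I'\mid\mathcal D]\ge c_2a_pa_m\}\ge7/8.\tag{6}$$

**The correction made by the fit.** By the Cauchy–Schwarz inequality, $|E[I''\mid\mathcal D]|^2\le V_1V_2$, where
$$V_1=\frac1n\sum_i|K_i|(\hat w_i-2)^2,\qquad V_2=\frac1n\sum_i|K_i|\,E[m(X_i)\mid\mathcal D]^2 .$$
Trimming gives $|\hat w_i-2|\lesssim|\hat p_i-p(X_i)|+a_p$. So (4) gives $E_zV_1\lesssim R_n+a_p^2$. By (3), the assumption on $R_n$ and Markov's inequality, there is $C_1$ not depending on $\Gamma$ such that, for large $n$,
$$P(V_1\le C_1N/n)\ge3/4.\tag{7}$$

Condition on the covariates. Let $n_j$ be the number of units in cell $j$, and let $P_\pm$ be the laws of their treatments under $\lambda_j=\pm1$. Subadditivity of squared Hellinger distance gives
$$E\big[E[\lambda_j\mid\mathcal D]^2\mid X_1,\dots,X_n\big]=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum(\sqrt{P_+}-\sqrt{P_-})^2\lesssim n_ja_p^2 .$$
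The cell containing a given unit has expected count at most $1+nv$. Together with (4), this gives $EV_2\lesssim a_p^2a_m^2(1+nv)$. With probability at least $5/8$, therefore,
$$V_1V_2\lesssim a_p^2a_m^2\,\frac Nn(1+nv)\lesssim a_p^2a_m^2\{o(1)+1/\Gamma\}.$$

Choose $\Gamma$ large and combine this bound with (6). Then $E[I\mid\mathcal D]\ge c_2a_pa_m/2$ with probability at least $1/2$. By (3) and (5), $|I|\ge c_2c_\Gamma\Phi(N)/4$ with probability at least $c_1/2$ under the prior.

Since $\tau=0$, $\hat f=1+o_p(1)$ and $\varepsilon=o(\Phi(N))$, the conclusion holds on average over the prior. It therefore holds for the supremum. ∎

### S.2. Proof of Theorem 2

Fix the law of $(X,D)$, which determines the law of $R_n$. Fix an integer $H$ and smooth orthonormal functions $\mu_1,\dots,\mu_H$ of $U$. For each $j$, the law with $Y(1)=c\mu_j(U)$ and $Y(0)=0$ belongs to $\mathcal P$ when $c$ is small. Efficiency at these laws gives, for each $z$,
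$$\frac1n\sum_iK_i(D_i\hat w_i-1)\mu_j(U_i)=o_p(\varepsilon),\qquad j\le H .$$
Write the vector of these sums as $x+y$, with
$$x_j=\frac1n\sum_iK_i\Big\{\frac{D_i}{p(X_i)}-1\Big\}\mu_j(U_i),\qquad y_j=\frac1n\sum_iK_iD_i\Big\{\hat w_i-\frac1{p(X_i)}\Big\}\mu_j(U_i).$$

The vector $x/\varepsilon$ is asymptotically centered normal. The eigenvalues of its limiting covariance are bounded below independently of $H$. Hence $\|y\|^2\ge c_3H\varepsilon^2$ with probability at least $1-\delta_H-o(1)$, where $c_3>0$ does not depend on $H$ and $\delta_H\to0$.

The matrix $n^{-1}\sum_i|K_i|\mu(U_i)\mu(U_i)^\top$ converges in probability to a matrix whose norm is bounded independently of $H$. The Cauchy–Schwarz inequality therefore gives
$$V(z):=\frac1n\sum_i|K_i|D_i\{\hat w_i-1/p(X_i)\}^2\ge c_4H\varepsilon^2$$
with probability at least $1-\delta_H-o(1)$.

By Fubini's theorem, dominated convergence and Markov's inequality, this inequality holds on at least half of $\mathcal Z$ with probability at least $1-2\delta_H-o(1)$. Since $\int_{\mathcal Z}V(z)dz\lesssim R_n$, on that event $R_n\gtrsim H\varepsilon^2$. Let $n\to\infty$ and then $H\to\infty$. For $l=0$ the integration is unnecessary. ∎

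### S.3. Proof of Theorem 3

It suffices to analyze the treated weights. Put $P_j=P_j^TP_j^B$.

The projections in Step 2 commute, and each $P^T_a$ and $P^B_b$ is uniformly bounded on $L^1$ and $L^\infty$. Thus $\Pi$ is an orthogonal projection whose range contains that of $P_J$, and
$$\|\Pi\|_{\infty\to\infty}\lesssim\log n,\qquad \sup_s\Pi(s,s)\lesssim\sum_{b\le J}2^{a(b)t+b(r-t)}\lesssim N.\tag{8}$$

Define
$$\rho=G/\tilde G-1,\qquad e_0=G\hat w^{(0)}-f_S,\qquad \mathcal A=I-(1+\rho)\Pi .$$
The functions $\rho$ and $e_0$ have bounded $C^\alpha$ norms. By Hoeffding's inequality for the histograms, their supremum norms are at most $n^{-\kappa_0}$ with probability tending to one, for some $\kappa_0=\kappa_0(\alpha,r)>0$. We work on this event and choose $L$ with $\kappa_0L>\alpha+\beta+1$.

Put $e_j=\mathcal A^je_0$ and
$$\|u\|_{(\alpha)}=\|u\|_\infty+\sup_{j\ge0}2^{j\alpha}\|u-P_ju\|_\infty .$$

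**Lemma 1.** *We have $e_L=(I-\Pi)e^\circ+u_L$, where $\|e^\circ\|_{(\alpha)}\lesssim1$ and $\|u_L\|_\infty\lesssim n^{-\alpha-\beta-1}$. In particular, $\|e_L\|_2^2\lesssim N/n$.*

*Proof.* Put $u_j=\Pi e_j$. Since $e_{j+1}=(I-\Pi)e_j-\rho u_j$, we have $u_{j+1}=-\Pi(\rho u_j)$, and the decomposition holds with $e^\circ=e_0-\sum_{j<L}\rho u_j$. By (8), $\|u_j\|_\infty\lesssim(n^{-\kappa_0}\log n)^{j+1}$. This proves the bound on $u_L$.

We claim that, for $u$ in the range of $\Pi$,
$$\|\rho u\|_{(\alpha)}\lesssim(\log n)\{\|\rho\|_\infty\|u\|_{(\alpha)}+\|u\|_\infty\}.\tag{9}$$
Write $u$ as the sum of the $O(\log n)$ functions $v_i=(P_i-P_{i-1})u$, with $P_{-1}=0$. They satisfy
$$\|v_i\|_\infty\lesssim\min(\|u\|_\infty,2^{-i\alpha}\|u\|_{(\alpha)}).$$
Rescale a dyadic cube of level $i$ to unit size. On it $v_i$ is a polynomial, and $\rho$ has $C^\alpha$ norm $O(\|\rho\|_\infty+2^{-i\alpha})$. Taylor approximation gives, for $j\ge i$,
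$$\|(I-P_j)(\rho v_i)\|_\infty\lesssim2^{-(j-i)\alpha}\|v_i\|_\infty(\|\rho\|_\infty+2^{-i\alpha}).$$
For $j<i$, use the bound $O(\|\rho\|_\infty\|v_i\|_\infty)$. Summing over $i$ proves (9).

Because $\Pi$ commutes with every $P_j$, we also have $\|\Pi u\|_{(\alpha)}\lesssim(\log n)\|u\|_{(\alpha)}$. Starting from $\|e_0\|_{(\alpha)}\lesssim1$, induction with (9) gives $\|\rho u_j\|_{(\alpha)}=o(1)$ for all $j<L$. Hence $\|e^\circ\|_{(\alpha)}\lesssim1$.

Finally,
$$\|(I-\Pi)e^\circ\|_2\le\|(I-P_J)e^\circ\|_2\lesssim N^{-\alpha/r}\le(N/n)^{1/2}.\qquad∎$$

For a function $g$ of $X$, put $\bar g(s)=E[g(X)\mid S=s]$.

**Lemma 2.** *If $g=K_h(Z-z)m(X)$ with $\|m\|_{C^\beta}\le\Lambda$, then*
$$|\langle e_L,\bar g\rangle|\lesssim(\log n)^{1+\beta}\Phi(N).$$
*The logarithm can be omitted if $t=0$. If $g=h'^{-l}1_{\mathcal C}$ for a box $\mathcal C$ of Step 4, the bound holds with an additional fixed power of $M$.*

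*Proof.* Since $\|\bar g\|_1\lesssim1$, the contribution of $u_L$ is $O(\Phi(N))$. Also
$$I-\Pi=(I-P^B_J)+\sum_{b\le J}Q_b(I-P^T_{a(b)}).$$
Both $I-P_j^T$ and $I-P_j^B$ annihilate the range of $P_j$. Lemma 1 therefore gives
$$|\langle(I-\Pi)e^\circ,\bar g\rangle|\lesssim2^{-J\alpha}\|(I-P^B_J)\bar g\|_1+\sum_{b\le J}2^{-a(b)\alpha}\|(I-P^T_{a(b)})Q_b\bar g\|_1.\tag{10}$$
The sum is absent if $t=0$.

For the first type of $g$, we have $\bar g=\int K_h(Z-z)\mu(X)\,dA\,dW$, where $\mu=mf/f_S$ has bounded $C^\beta$ norm. The kernel does not depend on $B$, so the first term in (10) is $O(2^{-J(\alpha+\beta)})$.

Next, $\|Q_b\mu\|_\infty\lesssim2^{-b\beta}$, and $Q_b\mu$ has bounded $C^\beta$ norm as a function of $T$. We claim that
$$\|(I-P^T_a)Q_b\bar g\|_1\lesssim2^{-a\beta}+2^{-b\beta}\min\{1,(2^{-a}/h)^{d_0}\}.\tag{11}$$
If $2^{-a}>h$, this follows from the $L^1$ boundedness of $P_a^T$.

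If $2^{-a}\le h$, expand both factors in $T$ on each cube of level $a$. The Taylor polynomial of $K_h$ of degree $d_0-1$ has error $O(h^{-l}(2^{-a}/h)^{d_0})$. That of $Q_b\mu$ has error $O(2^{-a\beta})$. Their product has degree at most $d$, so $I-P_a^T$ annihilates it. Integrating the errors over a region of volume $O(h^l)$ proves (11).

Put $\eta=2^{-a(b)}$. The definition of $a(b)$ gives
$$N^{-1/t}\le\eta\le2N^{-1/r},\qquad 2^{-b(r-t)}\lesssim\frac{\log n}{N\eta^t}.$$
The $b$th summand of (10) is thus at most a constant times
$$N^{-(\alpha+\beta)/r}+(\log n)^\beta F_N(\eta)\min\{1,(\eta/h)^{d_0}\}.$$
Since $d_0\ge\beta t$, the last product is increasing for $\eta\le h$. Its supremum is therefore bounded by a constant times the supremum of $F_N$ on $[\eta_N,N^{-1/r}]$. As $F_N$ is a power function, that supremum is $\Phi(N)$. Summing over $b$ proves the first assertion.

For a box, replace the kernel by the normalized indicator of its $Z$-part. Replace $\mu$ by $f/f_S$ times the indicator of its $U$-part. The first indicator is constant on cubes of level $a$ once $2^{-a}\le h'$. The second multiplies the approximation bounds in $B$ by at most $O(M^\beta)$.

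The preceding argument then applies with $h'$ in place of $h$. This replacement multiplies $\Phi(N)$ by at most $(2M)^{\beta t}$. ∎

For the weights of Step 3, define the imbalance $\xi(g)=\mathbb P_n\{(D\hat w-1)g(X)\}$. Let $e$ be the average of the two functions $e_L$, weighted by the sizes of the halves in which they are used.

**Lemma 3.** *There are $\kappa_1>0$ and events $\Omega_n$, with probability tending to one uniformly over $\mathcal P$, on which $\|\hat w^{(L)}-1/q\|_\infty\le n^{-\kappa_1}$ for both halves. Moreover,*
$$E\big[\|\hat w^{(L)}-1/q\|_2^2\,1_{\Omega_n}\big]\lesssim N/n,$$
*and, for every bounded nonrandom $g$,*
$$\xi(g)=\langle e,\bar g\rangle+\xi^\circ(g),\qquad E[\xi^\circ(g)^21_{\Omega_n}]\lesssim\|g\|_2^2/n .$$

*Proof.* Put $\hat e_j=G\hat w^{(j)}-f_S$. Given the earlier folds, the average over $I_j$ in Step 3 has mean $\Pi\hat e_{j-1}$. Call its centered part $\delta_j$. Then
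$$\hat e_j=\mathcal A\hat e_{j-1}-(1+\rho)\delta_j,\qquad \hat e_L=e_L-\sum_{j=1}^L\mathcal A^{L-j}\{(1+\rho)\delta_j\}.\tag{12}$$

Suppose $\|\hat w^{(j-1)}\|_\infty\le2/c_0$. By (8), the summands defining $\delta_j(s)$ have both size and variance $O(N)$. The function $\delta_j$ is a polynomial of bounded degree on each of at most $N^r$ cubes. Bernstein's inequality and a union bound therefore give
$$\|\delta_j\|_\infty\lesssim(N\log n/n)^{1/2}$$
with probability tending to one.

Since $\|\mathcal A\|_{\infty\to\infty}\lesssim\log n$ and $N\le n^{1-\kappa}$, induction shows that every $\|\hat e_j\|_\infty$, $j\le L$, is polynomially small. This also maintains the assumed bound on $\hat w^{(j)}$. Let $\Omega_n$ be the intersection of these events and the pilot events for both halves.

Multiply $\delta_j$ by $1\{\|\hat w^{(j-1)}\|_\infty\le2/c_0\}$, which changes nothing on $\Omega_n$. Given the earlier folds,
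$$E\|\delta_j\|_2^2\lesssim N/n,\qquad E\langle\delta_j,\phi\rangle^2\lesssim\|\Pi\phi\|_2^2/n$$
for every $\phi$ determined by $I_0$. The operator $\mathcal A$ is bounded on $L^2$. So (12) and Lemma 1 give
$$E[\|\hat e_L\|_2^21_{\Omega_n}]\lesssim N/n,\qquad E[\langle\hat e_L-e_L,\bar g\rangle^21_{\Omega_n}]\lesssim\|g\|_2^2/n .$$
The first bound is the asserted one, because $\hat w^{(L)}-1/q=\hat e_L/G$.

Finally, condition on a training half whose weight function is bounded by $2/c_0$. Since $E[D\mid X]=q(S)$, the average of $(D\hat w-1)g$ over the other half has mean $\langle\hat e_L,\bar g\rangle$ and variance $O(\|g\|_2^2/n)$. Adding the two halves proves the last assertion. ∎

**Proof of part 1.** By Lemma 3, trimming is inactive with probability tending to one. Conditioning on each training half and applying Markov's inequality gives $R_n=O_p(N/n)$.

With $g=K_h(Z-z)m_1(X)$, the treated arm contributes
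$$\xi(g)+\mathbb P_n\big[K_h(Z-z)D(\hat w-1/p)(Y-m_1)\big]\tag{13}$$
to $\hat f(\hat\tau-\hat\tau^*)$. Given all covariates and treatments, the second term is centered. Its conditional variance is $o_p(\varepsilon^2)$, because the weights are uniformly consistent.

Since $\|g\|_2^2\lesssim h^{-l}$, Lemmas 2 and 3 give $\xi(g)=O_p\{\varepsilon+\ell_n\Phi(N)\}$, with no logarithm if $t=0$. The control arm is treated in the same way, and $\hat\tau^*-\tau_h=O_p(\varepsilon)$. This proves part 1.

**Proof of part 2.** There are $O(N)$ boxes, each of volume $|\mathcal C|\gtrsim1/N\ge n^{-1+\kappa}$. Keep $g$ as above, and put
$$g_{\mathcal C}=E[g\mid X\in\mathcal C],\qquad \hat g_{\mathcal C}=\frac{\mathbb P_n(D\hat wg1_{\mathcal C})}{\mathbb P_n(D\hat w1_{\mathcal C})}.$$
Apply Bernstein's inequality to each half, conditionally on the other, and use the supremum bound of Lemma 3. For some $\kappa_2>0$, with probability tending to one, all boxes satisfy
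$$\mathbb P_n1_{\mathcal C}\asymp|\mathcal C|,\qquad|\xi(1_{\mathcal C})|\le n^{-\kappa_2}|\mathcal C|,\qquad|\hat g_{\mathcal C}-g_{\mathcal C}|\le n^{-\kappa_2}h^{-l}.\tag{14}$$

Step 4 multiplies the treated weights in $\mathcal C$ by $1-\xi(1_{\mathcal C})/\mathbb P_n(D\hat w1_{\mathcal C})$. By (14), the weights remain uniformly consistent. Their mean squared change is at most a constant times
$$\sum_{\mathcal C}\frac{\xi(1_{\mathcal C})^2}{|\mathcal C|}\lesssim\|e\|_2^2+\sum_{\mathcal C}\frac{\xi^\circ(1_{\mathcal C})^2}{|\mathcal C|}=O_p(N/n).$$
Here we used the Cauchy–Schwarz inequality on each box, followed by Lemmas 1 and 3. Hence $R_n=O_p(N/n)$ still holds.

Put $g^M=\sum_{\mathcal C}g_{\mathcal C}1_{\mathcal C}$. The imbalance after Step 4 is exactly
$$\xi(g)-\sum_{\mathcal C}\xi(1_{\mathcal C})\hat g_{\mathcal C}=\xi(g-g^M)-\sum_{\mathcal C}\xi(1_{\mathcal C})(\hat g_{\mathcal C}-g_{\mathcal C}).\tag{15}$$
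Only $O(M^k)$ boxes meet the support of $g$, and the other boxes contribute zero.

The oscillation of $g$ on a box is $O(h^{-l}M^{-\min(\beta,1)})$. Thus $\|g-g^M\|_2^2=o(h^{-l})$, and Lemma 3 gives $\xi^\circ(g-g^M)=o_p(\varepsilon)$. Lemma 2 and $|g_{\mathcal C}|\lesssim h^{-l}$ give
$$|\langle e,\overline{g-g^M}\rangle|\lesssim M^C(\log n)^{1+\beta}\Phi(N)$$
for a constant $C$. By (14) and Lemmas 2 and 3, the last sum in (15) is
$$O_p\big[n^{-\kappa_2}M^C\{\varepsilon+(\log n)^{1+\beta}\Phi(N)\}\big].$$

Since $M\le\log n$, (15) is $o_p(\varepsilon)+O_p\{\ell_n\Phi(N)\}$. The second term of (13) remains $o_p(\varepsilon)$. This proves part 2. ∎

### S.4. Proofs of the corollaries

For Corollary 1, $\varepsilon=n^{-1/2}$ and $\Phi(N)=N^{-(\alpha+\beta)/r}$. Statements 1 and 2 follow from Theorems 1 and 3 with $N=N_*$.

For statement 3, use Theorem 3 with $N=n\rho_n$. Conversely, if $R_n=o_p(\rho_n)$, then $R_n=O_p(N/n)$ for some $N$ with $N_*\le N=o(n\rho_n)$. For this $N$ we have $\Phi(N)/\varepsilon\to\infty$, and Theorem 1 applies.

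For Corollary 2, write $\Phi(h^{-\nu})=h^{\phi(\nu)}$. The function $\phi$ is continuous and strictly increasing. For $t\ge1$,
$$F_N(\eta_N)=\begin{cases}N^{-\alpha/t},&N\le h^{-t},\\ h^\alpha(Nh^t)^{-\beta/(r-t)},&h^{-t}\le N\le h^{-r},\\ N^{-(\alpha+\beta)/r},&N\ge h^{-r}.\end{cases}$$
So the solution of $\phi(\nu)=\gamma$ is $\nu_B$ if $\gamma\ge\alpha$, and $\max(\nu_B,t\gamma/\alpha)$ if $\gamma<\alpha$. In the latter case $t\gamma/\alpha<\nu_*$, because $t<r$ and $t\gamma\le l\alpha$. For $t=0$ the solution is $r\gamma/(\alpha+\beta)=\nu_B$.

Thus, for $\nu\ge\nu_*$, the ratio $\Phi(h^{-\nu})/\varepsilon$ diverges polynomially if $\nu<\nu_B$ and vanishes polynomially if $\nu>\nu_B$. Also $h^{-\nu}h^l\to\infty$ exactly when $\nu>l$. All the assertions now follow from Theorems 1–3. ∎

### S.5. Proof of Proposition 1

The assumptions allow us to choose a power $N$ of $n$ such that
$$\max(N_*,n^{1/2})\ll N\ll\min\big(n,\,n^{r/\{2(\alpha+\beta)\}}\big).$$
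Use the prior of Section S.1, with $\Gamma$ chosen for $C_1=1$. Then $a_p^2=o(N/n)$ and $\Phi(N)/\varepsilon\to\infty$.

That proof uses the accuracy of the fit only through (7). If the root-$n$ rate holds, it follows that $P(V_1>N/n)\ge1/4$ for all large $n$.

Let $\hat p^{[j]}$ be the function used in fold $j$, and put $\Delta=\sum_j\|\hat p^{[j]}-1/2\|_2^2$. Given $\lambda$ and its training data, the contribution of fold $j$ to $V_1$ has mean $O(\|\hat p^{[j]}-1/2\|_2^2)$. Markov's inequality, applied fold by fold, gives $P(\Delta>\delta N/n)\ge1/8$ for some $\delta>0$.

Keep the law of $(X,D)$, but take $Y(1)=1/2$ and $Y(0)=-1/2$. The fit is unchanged, and $\tau=1$. Given $\lambda$ and its training data, the average error in fold $j$ has variance $O(1/n)$ and mean
$$\int\frac{(\hat p^{[j]}-p)(\hat p^{[j]}-1/2)}{\hat p^{[j]}(1-\hat p^{[j]})}\ \ge\ 2\|\hat p^{[j]}-1/2\|_2^2-Ca_p^2 .$$
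Therefore $\hat\tau-1\ge c\Delta-Ca_p^2+O_p(n^{-1/2})$. With probability bounded away from zero, this is at least a constant times $N/n\gg n^{-1/2}$, a contradiction. ∎
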